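# The Cost of State Secrecy: A Transport Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-Secrecy Codes hide the current state of a linear Gaussian plant from an eavesdropper who has missed one packet. This paper asks whether another code could do so while revealing less about the past, or with a less fragile decoder. We consider deterministic codes with arbitrary memory whose packets are real vectors of the same dimension as the state. For a class containing all additive masks, linear or not, perfect secrecy forces each intercepted packet to reveal asymptotically at least $\sum_{|\lambda_i|<1}\log(1/|\lambda_i|)$ nats about the past states, where $\lambda_i$ are the plant's eigenvalues. State-Secrecy Codes attain this bound when no eigenvalue is zero or on the unit circle. For a stable scalar plant, the bound covers every continuous code, and we find the exact tradeoff between leakage and the eavesdropper's error after one missed packet. The same tradeoff governs the numerical precision that the user's decoder needs. In dimension two or more, continuity alone gives no bound. We construct a smooth code that achieves perfect secrecy for every system matrix, and whose packets reveal nothing about past states as long as the user receives them all.

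## I. Introduction

We study the limits of confidential remote estimation. A sensor reports the state of a plant to a user over a lossy link, and an eavesdropper overhears most of the packets. The user should recover the state exactly, while the eavesdropper should do no better than open-loop prediction. Our aim is to determine what this guarantee costs.

Information theoretic methods obtain secrecy from a channel advantage or a key, and describe how much of that resource is needed [4]–[6]. The State-Secrecy Codes of Tsiamis, Gatsis and Pappas [1]–[3] need only one packet that reaches the user and escapes the eavesdropper. The code of [1] handles plants with both stable and unstable modes. It subtracts a weighted past state from the current one, using a weighting matrix in which every stable eigenvalue $\lambda$ is replaced by $1/\lambda$.

This choice has three drawbacks. The eavesdropper learns the past stable states exponentially fast. The user's decoder is unstable, even for a stable plant. The construction also breaks down at $\lambda=0$. Leakage about past states and zero eigenvalues are both left for future work in [1].

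We show that, for a broad class of codes, these drawbacks are not caused by linearity or short memory. The main tool is a transport inequality (Lemma 1): a packet that says little about the past must say much about the fresh process noise. Secrecy of the current state limits how much of that noise may be disclosed.

Related work treats attacked acknowledgments [7], missing acknowledgments [8], and linear or partial encryption [9], [10]. Those papers design and analyze particular families of schemes. A link between confidentiality and instability appears in [11] for linear controllers. We know of no earlier lower bound on the leakage or decoder precision of nonlinear state-secrecy codes. Remarks 1–3 credit the techniques that we borrow.

Let $R^*=\sum_{|\lambda_i|<1}\log(1/|\lambda_i|)$. Our contributions are the following.

- Every *untwisted* code with perfect secrecy leaks asymptotically at least $R^*$ nats per intercepted packet. The class includes all additive masks. Under the assumptions of [1], the code of [1] is optimal in it, and every optimal code discloses that code's packets asymptotically, in time average (Theorem 1).
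- For stable scalar plants and one missed packet, linear codes give the best error for a given leakage rate or precision rate among *all continuous codes* (Theorem 2).
- In dimension at least two, a smooth code outside the class achieves perfect secrecy, with zero leakage when the user loses no packets (Theorem 3).

## II. Problem Formulation

We use the architecture of [1]. Logarithms are natural, $h$ is differential entropy, $I(\cdot\,;\cdot)$ is mutual information, and $\Phi$ is the standard Gaussian distribution function.

### A. Dynamical system model

The state $x_k\in\mathbb R^n$ evolves as
$$x_{k+1}=Ax_k+w_{k+1},\qquad A=\begin{bmatrix}A_u&0\\0&A_s\end{bmatrix}.\tag{1}$$
The vectors $x_0\sim N(0,\Sigma_0)$ and $w_k\sim N(0,Q)$ are independent, with $\Sigma_0,Q\succ0$. All parameters are public. The block $A_s$, of size $n_s$, contains the eigenvalues in the open unit disc, and $A_u$, of size $n_u$, contains the rest. Zero eigenvalues and eigenvalues on the unit circle are allowed.

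A subscript $s$ marks the stable block of a vector or matrix. Define $P_{s,\infty}$ and $Y_\infty$ by
$$P_{s,\infty}=A_sP_{s,\infty}A_s'+Q_s,\qquad Y_\infty=\begin{bmatrix}0&0\\0&P_{s,\infty}^{-1}\end{bmatrix}.\tag{2}$$
Note that $R^*=-\log|\det A_s|\in[0,\infty]$, with $R^*=0$ if $n_s=0$.

### B. Channel model

At time $k$ the sensor sends $z_k\in\mathbb R^n$. The user receives it if $\gamma_{u,k}=1$, and the eavesdropper intercepts it if $\gamma_k=1$. The user's acknowledgments are reliable and public.

The binary outcomes $\gamma_{u,k},\gamma_k$ are independent of the plant. We therefore condition on them and treat them as a fixed *pattern*. A *critical event* is a time with $\gamma_{u,k}=1$ and $\gamma_k=0$. In a *single-miss pattern*, the user receives every packet and the eavesdropper misses only the packet at some time $k_0$.

**Definition 1 (Code).** A code is a sequence of public Borel maps
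$$z_k=f_k(x_k,x_{0:k-1}),$$
which may depend on $\gamma_{u,0:k-1}$. For every trajectory, $x_k$ must be determined by $z_k$ and the packets that the user received earlier. The code is *continuous* if all these maps are continuous. ⋄

In particular, $f_k$ is injective in $x_k$. Let $t_k$ be the user's last reception time before $k$, with $t_k=-1$ and $x_{-1}=0$ if there is none. For invertible $A$, the State-Secrecy Code of [1] is
$$z_k=x_k-L^{k-t_k}x_{t_k},\qquad L=A+Q(A')^{-1}Y_\infty.\tag{3}$$

### C. MMSE estimation

Let $\mathcal I_k$ consist of the packets intercepted up to time $k$. The eavesdropper's minimum mean square error (mmse) estimates and error covariance are
$$\hat x_k=\mathbb E\{x_k|\mathcal I_k\},\qquad \hat w_k=\mathbb E\{w_k|\mathcal I_k\},\qquad P_k=\mathrm{Cov}\{x_k|\mathcal I_k\}.$$
The open-loop covariance is $P_k^{op}=\mathrm{Cov}\{x_k\}$.

**Definition 2 (Perfect secrecy [1]).** A code achieves perfect secrecy on a pattern if, almost surely, $[P_k]_{ii}\to\infty$ for $i\le n_u$ and $[P_k-P_k^{op}]_{ii}\to0$ for $i>n_u$. ⋄

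The requirement of [1] on the user is already part of Definition 1. By [1, Theorem 1], code (3) achieves perfect secrecy on every pattern with a critical event, provided that $A$, taken in real Jordan form, is invertible and has no eigenvalue on the unit circle.

### D. Problem

We measure two costs. The *leakage* of a packet intercepted at time $k\ge1$ is
$$\ell_k=I(x_{0:k-1};z_k\,|\,\mathcal I_{k-1}).$$
On a single-miss pattern, $(x_{k_0},\mathcal I_{k-1})$ determines $x_{0:k-1}$ for $k>k_0$. The chain rule then gives
$$\sum_{k=k_0+1}^{k_0+K}\ell_k=I(x_{k_0};\mathcal I_{k_0+K}\,|\,\mathcal I_{k_0}).\tag{4}$$
Thus the total leakage is what the eavesdropper later learns about the state she missed. Write $\mathrm{av}_K$ for the average over $k_0<k\le k_0+K$. The *leakage rate* is $R_{\rm leak}=\limsup_K\mathrm{av}_K\,\ell_k$.

The second cost concerns the user. On a single-miss pattern, suppose that her copy of $z_{k_0}$ is rounded to $\tilde z$, while the sensor and all other packets are unaffected. Let $\tilde x_k$ be the output of her decoder, that is, of the inverse of $x_{0:k}\mapsto z_{0:k}$. An input outside the decoder's domain counts as infinite error.

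**Definition 3 (Precision rate).** The rate $R_{\rm prec}\in[0,\infty]$ is the infimum of all $r>0$ for which there are quantizers $\tilde z=\mathsf q_K(z_{k_0})$, with at most $e^{rK}$ values, such that
$$\frac1K\sum_{k=k_0}^{k_0+K}\mathbb E\|\tilde x_k-x_k\|^2\to0\quad\text{as }K\to\infty.\tag{5}$$
⋄

A positive precision rate means that the required word length grows linearly with the operating time. The problem is to determine how small these costs can be under perfect secrecy.

## III. Leakage Bound

We first describe the codes to which the bound applies. We then state the results and the lemma behind them. All proofs are in the Appendix.

**Definition 4 (Untwisted codes).** A map from $\mathbb R^n$ to $\mathbb R^n$ is *untwisted* if either

- $n=1$ and it is strictly increasing, or
- $n\ge2$ and it is $C^1$ with a symmetric positive definite Jacobian everywhere.

A code is untwisted if, for each $k$ and $\gamma_{u,0:k-1}$, there is an invertible matrix $G_k$ such that $G_k^{-1}f_k(\cdot,x_{0:k-1})$ is untwisted for every $x_{0:k-1}$. ⋄

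No regularity in the past states is required.

**Proposition 1.** Every additive code $z_k=G_kx_k+m_k(x_{0:k-1})$, with $G_k$ public and invertible and $m_k$ Borel, is untwisted. If $n=1$, every continuous code is untwisted. ⋄

**Theorem 1 (Leakage bound).** Suppose that an untwisted code achieves perfect secrecy on a pattern with infinitely many interceptions. All limits below are taken along the interception times.

a) The leakage satisfies $\liminf_k\ell_k\ge R^*$.

b) Let $A$ be invertible, take $L$ from (3), and put $\Xi_k=\mathbb E\,\mathrm{Cov}\{x_k-Lx_{k-1}|\mathcal I_k\}$. Then $Q^{-1}-Y_\infty\succ0$ and
$$\ell_k\ge R^*+\tfrac12\mathrm{tr}\big((Q^{-1}-Y_\infty)\,\Xi_k\big)-o(1).\tag{6}$$

c) If $A$ is invertible with no eigenvalue on the unit circle, code (3) has $\ell_k\to R^*$ on every single-miss pattern. ⋄

Part b) describes the optimal codes. If $R_{\rm leak}=R^*$, then $\mathrm{av}_K\,\Xi_k\to0$. Whatever such a code transmits, the eavesdropper can recover $x_k-Lx_{k-1}$ with vanishing average error. The matrix $L$, including its coupling between stable and unstable modes, thus arises from a bound that assumes no linearity.

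For scalar plants we can also treat imperfect secrecy and decoder precision.

**Theorem 2 (Exact scalar tradeoff).** Let $n=1$, $A=a$ with $|a|<1$, and $Q=q$. Fix a single-miss pattern. For $R\in[0,\infty]$ define
$$D(R)=q\,\frac{1-c^2}{(1-|a|c)^2},\qquad c=\max\{e^{-R},|a|\}.$$

a) Every continuous code satisfies
$$\limsup_K\mathrm{av}_K\,\mathbb EP_k\le D\big(\min\{R_{\rm leak},R_{\rm prec}\}\big).$$
In particular, perfect secrecy requires both rates to be at least $\log(1/|a|)$.

b) Let $R\in(0,R^*]$ be finite, and choose $L$ with $|L|=e^R$ and $aL\ge0$. The code $z_k=x_k-L^{k-t_k}x_{t_k}$ has $R_{\rm leak}=R_{\rm prec}=R$ and $P_k\to D(R)$. ⋄

Since $D(0)=0$, a continuous code with either rate equal to zero lets the eavesdropper track a stable scalar plant with vanishing average error.

Both theorems rest on the following inequality.

**Lemma 1 (Transport bound).** Let $w\sim N(0,Q)$ be independent of the random vector $(\theta,y)$. Let $z=f(w,\theta,y)$, where $f$ is Borel and $f(\cdot,\theta,y)$ is always untwisted. Then
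$$\det\mathrm{Cov}\big\{\mathbb E\{w|z,y\}\big\}\ge e^{-2I(\theta;z|y)}\det Q.$$
⋄

Take $\theta=x_{0:k-1}$, $y=\mathcal I_{k-1}$ and $z=G_k^{-1}z_k$. For an untwisted code, at every interception time $k\ge1$, we obtain
$$\det\mathrm{Cov}\{\hat w_k\}\ge e^{-2\ell_k}\det Q.\tag{7}$$

**Remark 1 (Comparison with known inequalities).** For additive $f$, Lemma 1 is the determinant form of Stam's inequality [12]. For $n=1$, it can be derived from the dimensional form of Talagrand's inequality [13]. Our proof follows the transport method of [14]. It also uses the trace inequality for a product of two positive matrices, which plays a similar role in [15].

**Remark 2 (Origin of the rate).** The vector
$$v_k=w_k-QY_\infty x_k\tag{8}$$
is asymptotically the part of the noise that is independent of the current stable state. For stable plants it is equivalent to the noise of the backward Markov model [16]. Under perfect secrecy, the eavesdropper can asymptotically estimate only this part of $w_k$. The determinant of its covariance tends to $(\det A_s)^2\det Q$, and comparison with (7) gives $R^*$.

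## IV. Coding Scheme

In one dimension, continuity implies that a code is untwisted. We now show that in higher dimensions a smooth code can avoid the leakage altogether.

Let $\mathbb U=(0,1)^n$. A *twist* is a family $(T^s)_{s\in\mathbb R}$ of volume-preserving diffeomorphisms of $\mathbb U$ such that $(s,z)\mapsto T^sz$ is $C^\infty$.

**Definition 5 (Twisting code).** Given twists $T_0,T_1,\dots$, put $\nu_k=x_k-A^{k-t_k}x_{t_k}$ and
$$u_k=\Phi\big(\mathrm{Cov}\{\nu_k\}^{-1/2}\nu_k\big),\qquad \sigma_k=\sum_{j<k}\gamma_{u,j}[z_j]_1,$$
with $\Phi$ applied entrywise. The sensor transmits $z_k=(T_k^{\sigma_k})^{-1}u_k$. ⋄

The user knows $\sigma_k$, so she recovers $u_k$ and then $x_k$. The encoder and decoder are both smooth.

**Theorem 3 (Zero leakage).** Let $n\ge2$, and let $A$ in (1) be arbitrary. There are twists for which the twisting code has both of the following properties.

a) It achieves perfect secrecy on every pattern with a critical event.

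b) Whenever $\gamma_{u,k-1}=1$, the packet $z_k$ is independent of $x_{0:k-1}$. In particular, on every single-miss pattern, (4) equals zero for all $K$. ⋄

The twists come from the next lemma. It says that one unknown real parameter can randomize a point of $\mathbb U$, as far as finitely many test functions can tell.

**Lemma 2 (Averaging).** Let $n\ge2$ and $\eta>0$. Take finitely many integrable functions $F(\xi,y,u)$ on $(0,1)\times(0,1)^d\times\mathbb U$. There is a twist $T$ such that, for each of them and every real Borel function $\tau$,
$$\iint\left|\int_0^1F\big(\xi,y,T^{\xi+\tau(y)}z\big)\,d\xi-\int_0^1\!\!\int_{\mathbb U}F(\xi,y,u)\,du\,d\xi\right|dz\,dy\le\eta.\tag{9}$$
⋄

**Remark 3 (Nature of the construction).** Accumulating acknowledged packets into a secret is the idea behind dynamic secrets [17]. Choosing volume-preserving maps inductively, each adapted to the earlier ones, is in the spirit of [18]. Theorem 3 is an existence result. The twists may oscillate very rapidly, and we claim no bound on their precision rate.

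## V. Extensions and Discussion

**Singular matrix $A$.** Here $R^*=\infty$, so Theorem 1 gives $\ell_k\to\infty$. For a code $z_k=x_k+m_k(x_{0:k-1})$ with finite second moments,
$$\ell_k=h(z_k|\mathcal I_{k-1})-h(w_k)\le\tfrac12\log\frac{\det\mathrm{Cov}\{z_k\}}{\det Q}.\tag{10}$$
Hence no such code with bounded transmit power achieves perfect secrecy against infinitely many interceptions.

In [1] it is suggested to design the code with a small $\delta>0$ in place of a zero eigenvalue. For the scalar plant $a=0$, this gives $L=1/\delta$. By Theorem 2, the error tends to $q(1-\delta^2)$ and both rates equal $\log(1/\delta)$. No continuous code improves on this tradeoff.

**Past states.** In the setting of Theorem 1, let $n_s\ge1$. Suppose that the previous stable state is also hidden, so that $\mathbb E\{x_{s,k-1}|\mathcal I_k\}\to0$ in mean square. By (13) in the Appendix, the stable block of $\hat w_k=\hat x_k-A\,\mathbb E\{x_{k-1}|\mathcal I_k\}$ then tends to zero in mean square. Since $\mathrm{Cov}\{\hat w_k\}\preceq Q$, inequality (7) gives $\ell_k\to\infty$. An untwisted code with bounded leakage therefore cannot extend the guarantee of [1] even one step into the past.

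**Meaning of leakage.** By (4), Theorem 1 forces $h(x_{k_0}|\mathcal I_k)$ to fall at rate at least $R^*$ on a single-miss pattern. For linear codes and finite $R^*$, this means $\det\mathrm{Cov}\{x_{k_0}|\mathcal I_k\}\le e^{-2R^*k+o(k)}$. For nonlinear codes, small entropy does not imply small mmse, and we make no claim about the mmse of $x_{k_0}$.

## VI. Numerical Example

The plant simulated in [1] has eigenvalues $1.2$ and $0.7$. Thus $R^*\approx0.357$ nats, or $0.515$ bits, per packet. This is the least leakage rate of an untwisted code with perfect secrecy, whereas the twisting code has rate zero.

For the stable mode alone, with $a=0.7$ and $q=1$, Theorem 2 gives the following values. The last is the open-loop error.

| Rate $R$ (nats) | 0 | 0.05 | 0.10 | 0.20 | 0.357 |
|---|---|---|---|---|---|
| Largest error $D(R)$ | 0 | 0.85 | 1.35 | 1.81 | 1.96 |

Under code (3), a round-off error of $2^{-53}$ in this mode grows to order one in about $103$ steps. By Theorem 2, every continuous code with perfect secrecy for this scalar plant also needs, asymptotically, at least $\log_2(1/0.7)$ bits of precision per step of operation.

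## VII. Conclusion

For untwisted codes, the stable eigenvalues set the least rate at which hiding the current state reveals the past. State-Secrecy Codes meet this rate under the assumptions of [1]. For stable scalar plants, the limit applies to all continuous codes and also bounds the precision their decoders need. In higher dimensions, twisting removes the leakage. The least precision rate of continuous codes in dimension two or more remains open.

## Appendix

### Transport lemmas

We use two published results.

**Lemma 3 (Brenier–McCann [19]; Alexandrov [20, Theorem 14.25]).** Let $\mu,\nu$ be probability measures on $\mathbb R^n$ with densities. There is a convex function $\Psi$, finite $\mu$-almost everywhere, whose gradient carries $\mu$ to $\nu$ and is injective on a set of full $\mu$-measure. On the interior of $\{\Psi<\infty\}$, any selection $\psi$ of the subdifferential satisfies $(z_1-z_2)'(\psi(z_1)-\psi(z_2))\ge0$. It is differentiable almost everywhere there, with symmetric positive semidefinite Jacobian.

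**Lemma 4 (Area formula [21, Section 5.5]).** Let a Borel map $U:\mathbb R^n\to\mathbb R^n$ be injective on a Borel set $\Omega$ and differentiable at each point of $\Omega$. For Borel $g\ge0$,
$$\int_\Omega g(U(w))\,|\det\nabla U(w)|\,dw=\int_{U(\Omega)}g(u)\,du.$$

### Proof of Proposition 1

For an additive code, $G_k^{-1}f_k(\cdot,x_{0:k-1})$ is a translation.

Now let $n=1$ and let $f_k$ be continuous. Each map $f_k(\cdot,x_{0:k-1})$ is continuous and injective, hence strictly monotone. The difference $f_k(1,x_{0:k-1})-f_k(0,x_{0:k-1})$ is continuous and never zero on the connected set $\mathbb R^k$. Its sign is therefore constant, and we take $G_k$ to be that sign. ∎

### Proof of Lemma 1

We have $\mathbb E\{w|y\}=0$, so the covariance in the lemma is the average of its conditional versions given $y$. Since $\log\det$ is concave, it suffices to treat constant $y$.

Write $\hat w=\mathbb E\{w|z\}$, $C=\mathrm{Cov}\{\hat w\}$ and $\ell=I(\theta;z)$. We may assume $\ell<\infty$. Then, for almost every $\theta$, the conditional law $\mu_\theta$ of $z$ is absolutely continuous with respect to its law $\mu$.

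*Part A: normalizing the packet.* Fix $S\succ0$. We find a Borel map $\psi$ with $u=\psi(z)\sim N(0,S)$ and the following property. For almost every $\theta$, the map $U=\psi\circ f(\cdot,\theta)$ satisfies, on a set $\Omega_\theta$ of full measure:

i) $U$ is differentiable, and $B=\nabla U$ has real nonnegative eigenvalues;

ii) $U$ is injective, and so is $w\mapsto w+tU(w)$ for every $t>0$.

If $n=1$, the distribution function $F$ of $z$ is continuous, because no $\mu_\theta$ has atoms. Take $\psi=\sqrt S\,\Phi^{-1}\circ F$. Then $U$ is nondecreasing, and its law given $\theta$ is absolutely continuous with respect to $N(0,S)$. So $U$ is finite and strictly increasing, which gives i) and ii).

If $n\ge2$, write $z_i=f(w_i,\theta)$. Positivity of the Jacobian gives $(z_1-z_2)'(w_1-w_2)>0$ for $w_1\ne w_2$. Thus $f(\cdot,\theta)$ is a diffeomorphism onto an open set, and $\mu$ has a density. Take $\psi$ from Lemma 3 with $\nu=N(0,S)$.

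The range of $f(\cdot,\theta)$ is open and lies in the support of $\mu$, hence in the interior of $\{\Psi<\infty\}$. Let $\Omega_\theta$ be the preimage of a Borel set of full $\mu$-measure on which $\psi$ is injective and differentiable. On $\Omega_\theta$, the matrix $B=\nabla\psi\,\nabla f$ is the product of a positive semidefinite and a positive definite matrix. This gives i). The map $U$ is injective there, and the rest of ii) follows from
$$(z_1-z_2)'\big(w_1-w_2+t(\psi(z_1)-\psi(z_2))\big)>0.$$

*Part B: volume.* Let $\phi_Q,\phi_S$ be the two Gaussian densities. Since $\mu_\theta\ll\mu$, the vector $u$ has a conditional density $p_\theta$ given $\theta$. By Lemma 4, the image of $\{\det B=0\}\cap\Omega_\theta$ is a null set, so $\det B>0$ almost surely. The same lemma then gives $p_\theta(u)\det B=\phi_Q(w)$. Therefore
$$\log\det B=\log\phi_Q(w)-\log\phi_S(u)-\log\frac{p_\theta(u)}{\phi_S(u)}.$$
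All three terms are integrable, and the last logarithm has mean $I(\theta;u)\le\ell$. Hence
$$\mathbb E\log\det B\ge\tfrac12\log\frac{\det S}{\det Q}-\ell.\tag{11}$$

*Part C: correlation.* Lemma 4, applied to $w+tU(w)$ and $g=\phi_Q$, gives
$$\mathbb E\left\{\frac{\phi_Q(w+tu)}{\phi_Q(w)}\det(I_n+tB)\right\}\le1.$$
By Jensen's inequality,
$$\mathbb E\log\det(I_n+tB)\le t\,\mathbb E\{w'Q^{-1}u\}+\tfrac{t^2}2\mathrm{tr}(Q^{-1}S).$$
The integrand on the left is nonnegative by i). Divide by $t$ and let $t\downarrow0$, using Fatou's lemma. The arithmetic–geometric mean inequality and Jensen's inequality then yield
$$\mathbb E\{w'Q^{-1}u\}\ge\mathbb E\,\mathrm{tr}B\ge n\exp\big(\tfrac1n\mathbb E\log\det B\big).\tag{12}$$

*Part D: choice of $S$.* Take $S=Q(C+\delta I_n)^{-1}Q$ with $\delta>0$. Since $u$ is a function of $z$, the Cauchy–Schwarz inequality gives
$$\mathbb E\{w'Q^{-1}u\}=\mathbb E\{\hat w'Q^{-1}u\}\le\sqrt{\mathrm{tr}\big((C+\delta I_n)^{-1}C\big)}\,\sqrt{\mathbb E\{u'S^{-1}u\}}\le n.$$
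By (12), $\mathbb E\log\det B\le0$. Now (11) gives $\det(C+\delta I_n)\ge e^{-2\ell}\det Q$. Let $\delta\downarrow0$. ∎

### Proof of Theorem 1

*Proof of a).* For a stable coordinate $i$,
$$\mathbb E[P_k]_{ii}+\mathbb E[\hat x_k]_i^2=[P_k^{op}]_{ii}.$$
The right side converges, because $P^{op}_{s,k}\to P_{s,\infty}$. By perfect secrecy, $[P_k]_{ii}$ has the same limit almost surely. Fatou's lemma therefore gives
$$\mathbb E\|\hat x_{s,k}\|^2\to0.\tag{13}$$

Take $v_k$ from (8). Since $\mathbb E\{w_kx_k'\}=Q$ and $Y_\infty P_k^{op}Y_\infty\to Y_\infty$,
$$\mathrm{Cov}\{v_k\}\to V:=Q-QY_\infty Q.$$
The matrix $I_n-Y_\infty Q$ is block triangular, so (2) gives
$$\frac{\det V}{\det Q}=\frac{\det(P_{s,\infty}-Q_s)}{\det P_{s,\infty}}=(\det A_s)^2=e^{-2R^*}.\tag{14}$$

By (13), $\hat w_k-\mathbb E\{v_k|\mathcal I_k\}=QY_\infty\hat x_k$ tends to zero in mean square. The law of total covariance yields
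$$\mathrm{Cov}\{\hat w_k\}=V-\mathbb E\,\mathrm{Cov}\{v_k|\mathcal I_k\}+o(1).\tag{15}$$
Hence $\limsup_k\det\mathrm{Cov}\{\hat w_k\}\le\det V$. Together with (7) and (14), this proves a), including the case $R^*=\infty$.

*Proof of b).* The matrix $V$ is a limit of covariances and is nonsingular by (14). Thus $V\succ0$ and $Q^{-1}-Y_\infty=Q^{-1}VQ^{-1}\succ0$.

Substituting $Q_s=P_{s,\infty}-A_sP_{s,\infty}A_s'$ in (3) gives $Y_\infty L=(A')^{-1}Y_\infty$. It follows that $(I_n-QY_\infty)L=A$, and so
$$v_k=(I_n-QY_\infty)x_k-Ax_{k-1}=VQ^{-1}(x_k-Lx_{k-1}).\tag{16}$$
By (7), (14) and the inequality $-\log\lambda\ge1-\lambda$,
$$\ell_k-R^*\ge-\tfrac12\log\det\big(V^{-1}\mathrm{Cov}\{\hat w_k\}\big)\ge\tfrac12\mathrm{tr}\big(I_n-V^{-1}\mathrm{Cov}\{\hat w_k\}\big).$$
Inserting (15) and (16) gives (6).

*Proof of c).* On a single-miss pattern, (16) gives $z_k=QV^{-1}v_k$. Hence $\mathrm{Cov}\{z_k\}\to QV^{-1}Q$. By (10) and (14), $\limsup_k\ell_k\le R^*$. The matching lower bound follows from a) and [1, Theorem 1]. ∎

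### Proof of Theorem 2

Rescale so that $q=1$. By Proposition 1, after changing signs of packets we may assume that each $f_k$ increases in $x_k$.

Consider the Hilbert space of tuples $y=(y_k)_{k_0<k\le k_0+K}$ with norm $\|y\|^2=\mathrm{av}_K\,\mathbb Ey_k^2$. Let $\Pi$ be the orthogonal projection $(\Pi y)_k=\mathbb E\{y_k|\mathcal I_k\}$. The tuple $w=(w_k)$ has norm one.

If both rates are infinite, a) follows from $\mathbb EP_k\le P_k^{op}$. Otherwise, fix a finite $r>\min\{R_{\rm leak},R_{\rm prec}\}$.

*Part A: the noise is partly disclosed.* We claim that
$$\liminf_K\|\Pi w\|\ge e^{-r}.\tag{17}$$
If $r>R_{\rm leak}$, this follows from (7) and Jensen's inequality.

Suppose that $r>R_{\rm prec}$, and take $\tilde z$ as in Definition 3. Let $F_k$ be the conditional distribution function of $z_k$ given $(\tilde z,\mathcal I_{k-1})$. This pair is a function of $x_{0:k-1}$, and $z_k$ has no atoms given $x_{0:k-1}$. Thus $F_k$ is continuous, and
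$$\omega_k=\Phi^{-1}(F_k(z_k))$$
is standard Gaussian and independent of $(\tilde z,\mathcal I_{k-1})$.

Almost surely $z_k=F_k^{-1}(\Phi(\omega_k))$, and the quantile function $F_k^{-1}$ is strictly increasing. Lemma 1, with $\theta=\tilde z$ and $y=\mathcal I_{k-1}$, gives
$$\mathbb E(\Pi\omega)_k^2\ge e^{-2I(\tilde z;z_k|\mathcal I_{k-1})}.$$
These mutual informations sum to at most the entropy of $\tilde z$, which is at most $rK$. By Jensen's inequality, $\|\Pi\omega\|\ge e^{-r}$.

Put $\tilde w_k=\tilde x_k-a\tilde x_{k-1}$. By (5), $\|\tilde w-w\|\to0$. Given $(\tilde z,\mathcal I_{k-1})$, both $\tilde w_k$ and $\omega_k$ are nondecreasing functions of $z_k$, while $w_k$ has the same conditional law as $\omega_k$. On the line, the monotone coupling of two laws minimizes mean square distance. Hence $\|\omega-\tilde w\|\le\|w-\tilde w\|$. It follows that $\|\omega-w\|\to0$, which proves (17).

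*Part B: the error bound.* Define $e_k=x_k-\hat x_k$ and $e^-_k=e_{k-1}$. Then $w\perp e^-$ and
$$e=(\mathrm{Id}-\Pi)(ae^-+w).$$
If $e=0$, there is nothing to bound. Otherwise put $\epsilon=e/\|e\|$ and $b=\sqrt{1-\langle\epsilon,w\rangle^2}$. Since $\Pi\epsilon=0$, we have $b\ge\|\Pi w\|$. Since $w\perp e^-$, Bessel's inequality gives $|\langle\epsilon,e^-\rangle|\le b\|e^-\|$. Thus
$$\|e\|=\langle\epsilon,ae^-+w\rangle\le|a|\,b\,\|e^-\|+\sqrt{1-b^2}.$$
The numbers $\mathbb Ee_k^2=\mathbb EP_k$ are bounded, so $\|e\|^2-\|e^-\|^2=O(1/K)$. Therefore
$$\|e\|\le\frac{\sqrt{1-b^2}}{1-|a|b}+o(1).$$
The fraction increases for $b\in[0,|a|]$ and decreases for $b\in[|a|,1]$. By (17), $\limsup_K\|e\|^2\le D(r)$. Letting $r$ decrease to the smaller rate proves the inequality in a).

Under perfect secrecy, (13) gives $\mathbb EP_k\to1/(1-a^2)=D(R^*)$. Since $D$ is strictly increasing on $[0,R^*]$, both rates are then at least $R^*$.

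*Part C: achievability.* For the code in b) and $j\ge1$,
$$x_{k_0+j}=L^jx_{k_0}+\cdots,\qquad w_{k_0+j}=(L-a)L^{j-1}x_{k_0}+\cdots,$$
where the omitted terms are linear in the intercepted packets. Reading off the coefficient of $x_{k_0}^2$ in the joint Gaussian density, we find
$$\mathrm{Var}\{x_{k_0}|\mathcal I_{k_0+K}\}^{-1}=P_{k_0}^{-1}+(L-a)^2\,\frac{L^{2K}-1}{L^2-1}.$$
By (4), $R_{\rm leak}=\log|L|=R$. Also,
$$P_{k_0+K}=L^{2K}\,\mathrm{Var}\{x_{k_0}|\mathcal I_{k_0+K}\}\to\frac{L^2-1}{(L-a)^2}=D(R).$$

Finally, $\tilde x_k-x_k=L^{k-k_0}(\tilde z-z_{k_0})$. Since $z_{k_0}$ is Gaussian, a uniform quantizer on $[-K,K]$ with $\lfloor e^{rK}\rfloor$ levels has mean square error $O(K^2e^{-2rK})$. So (5) holds for every $r>R$, and $R_{\rm prec}\le R$. Equality follows from a) and the strict monotonicity of $D$. ∎

### Proof of Lemma 2

For any $T$ and $\tau$, the left side of (9) is a seminorm in $F$ bounded by $2\|F\|_1$. By density, after reducing $\eta$, it suffices to treat finitely many products $\mathbf 1_J(\xi)\,b(y)\,g(u)$, where $J$ is an interval and $|b|,|g|\le1$. Collect the functions $g$ into one vector-valued function $\mathbf g$, with mean $\bar{\mathbf g}$.

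Let $\Gamma$ be the group generated by the flows of smooth, compactly supported, divergence-free vector fields on $\mathbb U$. We use the argument of Alaoglu and Birkhoff [22]. The closed convex hull of $\{\mathbf g\circ H:H\in\Gamma\}$ in $L^2$ has a unique element of least norm. The group acts on this hull by isometries, so that element is $\Gamma$-invariant.

Take a ball with closure in $\mathbb U$, and a smooth compactly supported function $\chi$ equal to one on it. Let $\mathbf e_i$ be a coordinate vector. Since $n\ge2$, we can choose $j\ne i$. The field
$$\partial_j(\chi u_j)\,\mathbf e_i-\partial_i(\chi u_j)\,\mathbf e_j$$
is divergence-free and equals $\mathbf e_i$ on the ball. A $\Gamma$-invariant function therefore has zero distributional gradient and is constant. All elements of the hull have the same mean, so the least-norm element is $\bar{\mathbf g}$.

Hence there are $H_1,\dots,H_N\in\Gamma$, with repetitions allowed, such that
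$$\Big\|\frac1N\sum_{j=1}^N\mathbf g\circ H_j-\bar{\mathbf g}\Big\|_2\le\frac\eta3.$$
Each $H_j$ is joined to the identity by a smooth path in $\Gamma$. So there is a twist $\Theta$ of period one that rests at each $H_j$ for an equal time and spends arbitrarily little time in between. Since $\mathbf g$ is bounded, we can arrange that
$$\Big\|\int_0^1\mathbf g\circ\Theta^s\,ds-\bar{\mathbf g}\Big\|_2\le\frac{2\eta}3.$$

Set $T^s=\Theta^{Ms}$. Every translate of $J$ consists of whole periods of $T$ and a remainder shorter than $1/M$. The left side of (9) is thus at most $2\eta/3+2/M$. Take $M\ge6/\eta$. ∎

### Proof of Theorem 3

*Proof of a).* Let $T_0^s$ be the identity, and suppose that $T_0,\dots,T_{k-1}$ have been chosen. Consider one of the finitely many patterns on times $0,\dots,k-1$ that contain a critical event, say at $k_0$.

Put $\xi=[z_{k_0}]_1$, and let $y$ hold the other coordinates of $z_{0:k-1}$. The map $x_{0:k}\mapsto(z_{0:k-1},u_k)$ is a block triangular diffeomorphism onto $\mathbb U^{k+1}$. Hence $(\xi,y,u_k)$ has a density $p$. Because $k_0$ is critical, $\mathcal I_{k-1}$ consists of coordinates of $y$, and $\sigma_k=\xi+\tau(y)$ for a linear function $\tau$.

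Put $\varepsilon_k=x_k-A\hat x_{k-1}$. Let $W$ range over the entries of
$$\varepsilon_k\qquad\text{and}\qquad\varepsilon_k\varepsilon_k'-AP_{k-1}A'-Q.$$
Each $W$ is an integrable random variable and a function of $(\xi,y,u_k)$, with $\mathbb E\{W|\mathcal I_{k-1}\}=0$. Neither $W$ nor $p$ depends on $T_k$. Choose $T_k$ by Lemma 2, with $\eta=2^{-k}$, for all the functions $F=Wp$ from all these patterns.

Since $T_k$ preserves volume, $(\xi,y,z_k)$ has density $p(\xi,y,T_k^{\xi+\tau(y)}z)$. In (9), move the integration over the coordinates of $y$ not in $\mathcal I_{k-1}$ inside the absolute value. This does not increase the left side. The second term then vanishes, because $\mathbb E\{W|\mathcal I_{k-1}\}=0$. What remains is
$$\mathbb E\big|\mathbb E\{W|\mathcal I_{k-1},z_k\}\big|\le2^{-k}.$$
Thus $\mathbb E|\mathbb E\{W|\mathcal I_k\}|\le2^{-k}$, whether or not packet $k$ is intercepted.

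Now fix an infinite pattern with a critical event. These bounds are summable in $k$, so the conditional expectations tend to zero almost surely. Since $P_k=\mathrm{Cov}\{\varepsilon_k|\mathcal I_k\}$,
$$P_k=AP_{k-1}A'+Q+\Delta_k,\qquad\Delta_k\to0\ \text{ almost surely}.$$
The stable block of $P_k-P_k^{op}$ obeys a stable Lyapunov recursion with vanishing input, so it tends to zero.

Moreover, $\Delta_k\succeq-Q/2$ after some almost surely finite time $k_1$. For $i\le n_u$, this gives
$$[P_{k_1+m}]_{ii}\ge\tfrac12\lambda_{\min}(Q)\sum_{j=0}^{m-1}\|(A_u')^j\mathbf e_i\|^2.$$
The terms do not tend to zero, since $A_u$ has no eigenvalue in the open unit disc. The sum therefore diverges.

*Proof of b).* If $\gamma_{u,k-1}=1$, then $\nu_k=w_k$. So $u_k$ is uniform on $\mathbb U$ and independent of $x_{0:k-1}$. The map $T_k^{\sigma_k}$ is determined by $x_{0:k-1}$ and preserves volume. Hence $z_k$ is uniform given $x_{0:k-1}$. ∎
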